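\documentclass[twoside]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}

\newtheorem{Alg}{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ve}{\mathbf{e}}

\begin{document}

\title{Equivalence of Hidden Markov Processes and Quantum Random Walks:
A Proof by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Faigle and Sch\"onhuth proved that equivalence of two hidden Markov
models, or of two quantum random walks measured after every step, can be
decided in $O(|\Sigma|n^4)$ exact arithmetic operations. Here $\Sigma$ is
the finite output alphabet, and $n$ bounds the number of hidden states or
the dimension of the space of self-adjoint matrices on which the walk
evolves. We give a short, self-contained proof. It rewrites the input by a
substitution that preserves the answer and clears one column of the
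transition matrices, until the answer can be read off. The argument uses
no spans, bases or ranks, no subroutine for linear independence and no
bound on the length of a distinguishing word. It also yields the known
improvement to $O(|\Sigma|n^3)$ operations.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Two parametrizations of stochastic processes are called \emph{equivalent}
if they give the same probability to every finite sequence of outputs.
The \emph{equivalence problem} asks for a test of these infinitely many
equalities.

For \emph{hidden Markov processes} the question goes back to Blackwell and
Koopmans \cite{BK57}. Ito, Amari and Kobayashi \cite{IAK92} solved it with
an exponential procedure. Faigle and Sch\"onhuth \cite{FS11} gave a
polynomial test that also covers \emph{quantum random walks}
\cite{AAKV01}. They compute row and column bases of the Hankel matrix of
each process, and then appeal to the reconstruction of a process from such
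bases.

A shorter route comes from the theory of weighted automata. Following
Sch\"utzenberger \cite{Sch61} and Tzeng \cite{Tze92}, one represents the
difference of the two probability functions by a single automaton,
computes a basis of the span of its forward vectors, and checks that this
basis is orthogonal to the final vector. This is the simplest earlier
proof we know; Kiefer \cite[Sect.~2]{Kie20} gives a concise account.
Keeping the basis in echelon form makes the cost cubic
\cite{CMR07,Kie20}. Other tests use Gram matrices \cite[Sect.~5]{Kie20}
or random evaluation \cite{KMOWW13}, and rest on a bound for the length of
the words that need to be considered \cite{Paz71}. A further cubic
algorithm \cite{Arc02}, which we know only from its abstract, draws on the
structure theory of rings.

Our purpose is to prove the main theorem of \cite{FS11} from nothing more
than the rules of matrix arithmetic.

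\begin{theorem}
\label{t.main}
Let $(X_t)$ and $(Y_t)$ be processes over a finite alphabet $\Sigma$,
given by two hidden Markov models with $n_X$ and $n_Y$ hidden states, or
by two quantum random walk parametrizations with state spaces of
dimensions $n_X$ and $n_Y$. Their equivalence can be decided
deterministically in
\[
O\bigl(|\Sigma|\max\{n_X,n_Y\}^4\bigr)
\]
arithmetic operations.
\end{theorem}

The idea is that a linear identity which we are \emph{trying to verify}
may already be substituted into the transition matrices. If the identity
is true, the substitution does no harm. If it is false, it remains false,
because the substitution is undone by another of the same kind. Each
substitution removes one variable.

\begin{remark}
The idea has ancestors. Hopcroft and Karp \cite{HK71} merge states of
deterministic automata before their equivalence has been established; see
\cite{BKK17} for weighted versions. Zakharov \cite{Zak21} tests several
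kinds of finite-state machines by eliminating variables from language
equations. For a single matrix, Lemma~\ref{l.subst} is the fact from
control theory that output injection preserves the unobservable subspace
\cite{Won85}. Staircase algorithms \cite{Pai81} also proceed by
transforming the input matrices. The representations in
Sections~\ref{sec.finitary}--\ref{sec.prob} are standard. Our
contribution is the proof in Section~\ref{ssec.subst}, which we have not
seen elsewhere. We claim no new running time.
\end{remark}

\subsection{Organization of Sections}

Sections~\ref{sec.finitary} and~\ref{sec.param} fix notation and define
the models. Section~\ref{sec.prob} writes their probabilities as matrix
products. Section~\ref{sec.tests} contains the test, its proof and a
comparison with the standard argument.

\section{Finitary Processes}
\label{sec.finitary}

Let $\Sigma^*$ be the set of finite words over $\Sigma$, including the
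empty word $\Box$. The \emph{probability function} of a process $(X_t)$ is
\[
p(a_1\ldots a_t):=\Pr\{X_1=a_1,\ldots,X_t=a_t\},\qquad p(\Box):=1.
\]
For a family $T=(T_a)_{a\in\Sigma}$ of complex $n\times n$ matrices, put
$T_{a_1\ldots a_t}:=T_{a_1}\cdots T_{a_t}$ and $T_\Box:=I$. A
\emph{representation of size $n$} of a function $f:\Sigma^*\to\C$ is a
triple $(\alpha,T,\eta)$, with $\alpha$ a row vector and $\eta$ a column
vector, such that
\[
f(w)=\alpha T_w\eta\qquad\text{for all }w\in\Sigma^*.
\]
Processes whose probability function has a representation are known as
\emph{finitary}. We need none of their theory. The $j$th unit column
vector is written $\ve_j$.

\section{The Models and the Equivalence Problem}
\label{sec.param}

\subsection{Hidden Markov Processes}

A \emph{hidden Markov model} $\cM=(S,E,\pi,M)$ has hidden states
$S=\{1,\ldots,n\}$, an initial distribution $\pi$ on $S$, and
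row-stochastic matrices $E$ and $M$ indexed by $S\times\Sigma$ and
$S\times S$. The first state is drawn from $\pi$. In state $i$ the process
emits $a$ with probability $E_{ia}$ and then, independently, moves to $j$
with probability $M_{ij}$.

\subsection{Quantum Random Walks}

A \emph{quantum random walk parametrization} $\cQ=(G,U,\psi_0)$ consists
of a regular directed graph $G$ on the vertex set $\Sigma$ with $k$ edges,
a unitary $k\times k$ matrix $U$ and a unit vector $\psi_0\in\C^k$. The
coordinates of $\C^k$ are indexed by the edges. Let $P_a$ be the
projection onto the coordinates of the edges leaving $a$, and put
$A_a:=P_aU$. The walk starts at $\psi_0$. From $\psi$ it emits $a$ with
probability $\|A_a\psi\|^2$ and passes to $A_a\psi/\|A_a\psi\|$. As in
\cite{FS11}, the \emph{state space} is the real space of self-adjoint
$k\times k$ matrices, so the parameter in Theorem~\ref{t.main} is $n=k^2$.

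\subsection{The Equivalence Problem}

We are given two such parametrizations over $\Sigma$, with probability
functions $p_X$ and $p_Y$. We must decide whether $p_X(w)=p_Y(w)$ for all
$w\in\Sigma^*$.

\section{Computing Probabilities}
\label{sec.prob}

We use the cost model of \cite{FS11}. The inputs have rational real and
imaginary parts, and an exact arithmetic operation or test for zero has
unit cost. An operation on complex numbers takes a bounded number of
operations on rationals.

\subsection{Hidden Markov Processes}

Put $\alpha:=(\pi_1,\ldots,\pi_n)$, $(T_a)_{ij}:=E_{ia}M_{ij}$ and
$\eta:=(1,\ldots,1)^\top$. Summing over the hidden paths gives
\[
p(a_1\ldots a_t)
=\sum_{i_1,\ldots,i_{t+1}}\pi_{i_1}\prod_{s=1}^tE_{i_sa_s}M_{i_si_{s+1}}
=\alpha T_{a_1\ldots a_t}\eta .
\]

\subsection{Quantum Random Walks}

The normalizing factors telescope, so
$p(a_1\ldots a_t)=\|A_{a_t}\cdots A_{a_1}\psi_0\|^2$. (Both sides are zero
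if a prefix has probability zero.) For $\psi\in\C^k$ let
$r(\psi):=(\psi\otimes\overline{\psi})^\top$, and put
\[
\alpha:=r(\psi_0),\qquad
T_a:=(A_a\otimes\overline{A_a})^\top,\qquad
\eta:=\sum_{i=1}^k\ve_i\otimes\ve_i .
\]
Then $r(\psi)T_a=r(A_a\psi)$ and $r(\psi)\eta=\|\psi\|^2$. Hence
$(\alpha,T,\eta)$ is a representation of $p$ of size $k^2=n$. This is the
usual vectorization; see for example \cite{LF15}.

\subsection{The Difference and Its Cost}

Let $(\alpha^X,T^X,\eta^X)$ and $(\alpha^Y,T^Y,\eta^Y)$ be these
representations for the two processes. Then
\begin{equation}
\label{eq.diff}
\alpha:=(\alpha^X,-\alpha^Y),\qquad
T_a:=\begin{pmatrix}T^X_a&0\\0&T^Y_a\end{pmatrix},\qquad
\eta:=\begin{pmatrix}\eta^X\\ \eta^Y\end{pmatrix}
\end{equation}
is a representation of $p_X-p_Y$ of size $N:=n_X+n_Y$. Each entry takes
$O(1)$ operations to compute, so the total cost is $O(|\Sigma|N^2)$.

\section{Equivalence Tests}
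\label{sec.tests}

\subsection{Testing by Substitution}
\label{ssec.subst}

The following algorithm takes a representation $(\alpha,T,\eta)$ of size
$N$ of any function $f$. It overwrites the matrices $T_a$ as it runs.

\begin{Alg}
\label{a.test}
\mbox{}
\end{Alg}
\begin{algorithmic}[1]
\STATE $L\leftarrow\{\alpha\}$.
\WHILE{there are $x\in L$ and $a\in\Sigma$ with $y:=xT_a\ne0$}
\STATE Add $y$ to $L$.
\STATE Choose $j$ with $y_j\neq0$. For all $b\in\Sigma$ set
       $T_b\leftarrow T_b-(T_b\ve_j)\,y/y_j$.
\ENDWHILE
\STATE \textbf{accept} if $x\eta=0$ for all $x\in L$, and \textbf{reject}
       otherwise.
\end{algorithmic}

\begin{proposition}
\label{p.test}
Algorithm~\ref{a.test}
\begin{enumerate}
\item[(i)] stops after at most $N$ iterations and $O(|\Sigma|N^4)$
arithmetic operations, and
\item[(ii)] accepts if and only if $f$ is identically zero.
\end{enumerate}
\end{proposition}

\begin{proof}
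(i) Call column $i$ \emph{cleared} if $T_b\ve_i=0$ for all $b$. For such a
column $y_i=xT_a\ve_i=0$, so $i\ne j$ and line~4 leaves it cleared. Line~4
clears column $j$. Thus there are at most $N$ iterations, and
$|L|\le N+1$. Computing all products $xT_a$ in line~2 costs
$O(|\Sigma|N^3)$ each time, and line~4 costs $O(|\Sigma|N^2)$.

(ii) Say that $(L,T)$ \emph{vanishes} if
\[
xT_w\eta=0\qquad\text{for all }x\in L\text{ and }w\in\Sigma^*.
\]
At the start, this says that $f$ is identically zero. At the end we have
$xT_w=0$ for all $x\in L$ and $w\ne\Box$, so it says that line~5 accepts.
Its truth value never changes in between. For line~3 this holds because
$yT_w\eta=xT_{aw}\eta$. For line~4 it is Lemma~\ref{l.subst} below, with
$c_b=T_b\ve_j/y_j$. \qed
\end{proof}

\begin{lemma}
\label{l.subst}
Let $y\in L$, and let $T'_b=T_b-c_by$ for arbitrary column vectors $c_b$,
$b\in\Sigma$. Then $(L,T)$ vanishes if and only if $(L,T')$ vanishes.
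\end{lemma}

\begin{proof}
Suppose that $(L,T)$ vanishes. Then $T'_w\eta=T_w\eta$ for all $w$, by
induction on the length of $w$:
\[
T'_{bw}\eta=(T_b-c_by)T_w\eta=T_{bw}\eta-c_b\,(yT_w\eta)=T_{bw}\eta .
\]
So $(L,T')$ vanishes. The converse follows by symmetry, since
$T_b=T'_b-(-c_b)y$. \qed
\end{proof}

\subsection{Summary}

\noindent\emph{Proof of Theorem~\ref{t.main}.}
Run Algorithm~\ref{a.test} on the representation (\ref{eq.diff}) of
$p_X-p_Y$. Its size is $N\le2\max\{n_X,n_Y\}$, and
Proposition~\ref{p.test} gives both correctness and the bound. \qed

\begin{remark}
\label{r.cubic}
The known cubic bound takes one more observation. Line~4 multiplies every
$T_b$ on the right by $I-\ve_jy/y_j$. This sends $y=xT_a$ to zero, and it
keeps zero every product that was already zero. So line~2 needs to examine
each pair $(x,a)$ only once. There are at most $(N+1)|\Sigma|$ pairs, each
costing $O(N^2)$, and at most $N$ executions of line~4. The total is
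$O(|\Sigma|N^3)$.
\end{remark}

\subsubsection{Probabilistic Automata}

A probabilistic automaton in the sense of \cite{Tze92} accepts $w$ with
probability $\alpha T_w\eta$, where $\alpha$ is its initial distribution,
the $T_a$ are its transition matrices and $\eta$ is the indicator vector
of its final states. So (\ref{eq.diff}), Proposition~\ref{p.test} and
Remark~\ref{r.cubic} apply directly and recover the following known
result.

\begin{corollary}
Equivalence of two probabilistic automata over $\Sigma$ with at most $n$
states each can be decided in $O(|\Sigma|n^3)$ arithmetic operations.
\end{corollary}

\subsection{Concluding Remarks}

The standard proof \cite[Sect.~2]{Kie20} and ours share the reduction
(\ref{eq.diff}). They differ in three respects after that point.

\begin{enumerate}
\item \emph{Correctness.} The standard proof identifies the span of all
$\alpha T_w$ with the least invariant subspace containing $\alpha$. It
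shows that its loop finds a basis of that space, and reduces the question
to this basis. Here the only invariant is the answer itself, and the only
computation is the displayed line in Lemma~\ref{l.subst}.

\item \emph{Termination.} The standard proof keeps its vectors linearly
independent and uses the theorem that there can be at most $N$ of them.
Here we count zero columns.

\item \emph{Cost.} The standard loop asks whether a vector lies in a span.
It imports Gaussian elimination or Gram--Schmidt orthogonalization, with
their correctness and cost, to find out. Our loop asks whether a vector is
zero, and executing it literally meets the bound of
Theorem~\ref{t.main}.
\end{enumerate}

As algorithms, the two tests are close relatives. Line~4 is a pivot step,
and the vectors added to $L$ are in echelon form up to the order of the
columns. The saving is in the proof. Because the pivot step acts on the
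input, one lemma justifies both the elimination and the search, and we
never need to know what the vectors in $L$ span.

\end{document}
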